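# A Sharp Band-Ratio Threshold for Signed Sampling of Bandpass Signals on Ring Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Signed sampling estimates the direction of a bandlimited graph signal from the signs of vertex values and edge differences. We determine the limits of this approach for noiseless signals on a ring of $N$ vertices whose Fourier frequencies lie in a fixed band $K,\dots,L$, with bandwidth $B=2(L-K+1)$. If $L\ge 3K$ and $N\ge200$, every method has worst-case error above $12^\circ$, whatever the edges and the sampling budget. If $L<3K$, we construct weighted cubic graphs on which $M$ online samples recover every signal with error $O(2^{-M/(B-1)}+1/N)$. This rate is optimal up to constants depending on the band. Edge signs therefore extend Logan's frequency ratio from two to exactly three and remove his exceptional signals. On the plain cycle, the same rate holds for $L\le2K$, but worst-case recovery fails at ratio $7/3$. Finally, on circulant graphs of degree $2d$ formed from the cycle and chords of generic lengths, the best average error tends to zero exactly when $L<(d+2)K$.

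**Index Terms.** Graph signal processing, sign information, online sampling, zero crossings, minimax error.

## I. Introduction

Measurements on a network are often qualitative. A sensor may report only whether its reading is positive, or whether it exceeds the reading of a neighbor. Liu, Feng, Ji and Hu [1] model such reports as signs on the vertices and edges of a graph. They estimate the direction of a bandlimited signal from signs selected online, using a greedy signed sampling (GSS) algorithm.

Their analysis gives a $1-1/e$ guarantee for the volume removed from the feasible region by exact greedy bisection. It also gives a stopping criterion, after which further signs are redundant. Neither result bounds the error in angle, which is the quantity measured in their experiments. This leaves two questions. How small can any sampling policy make that error? For which passbands do the signs determine the direction at all?

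A classical benchmark, also mentioned in [1], is Logan's theorem [3]. Zero crossings determine a bandpass signal up to scale if the ratio of the band edges is less than two, apart from an exceptional class of signals. On a ring, vertex signs locate zero crossings, while edge signs supply information that Logan's theorem does not use. The ring is thus a natural place to measure what edge signs add.

We fix the frequencies $K,\dots,L$, assume noiseless signs, and let the number $N$ of vertices grow. Our contributions are as follows.

1. **A barrier at ratio three.** For $L\ge3K$, no edge set, policy or estimator brings the worst-case error down to $12^\circ$ (Theorem 1).
2. **A matching construction.** For every band with $L<3K$, the cycle together with one lightly weighted perfect matching allows every signal to be recovered at the optimal rate $2^{-M/(B-1)}+1/N$, up to band-dependent constants (Theorem 2). This is the main result.
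3. **Degree two is not enough.** The cycle attains this rate for $L\le2K$, but fails for the band $3k,\dots,7k$ (Theorem 3).
4. **The average case.** Under the uniform prior of [1], the threshold ratio on the cycle is three. Each additional generic chord length of a circulant graph raises it by exactly one (Theorem 4).

Section II reviews earlier work, and Section III sets up the model. Section IV describes the algorithm and the graphs. Section V states the results, and Section VI concludes. The longer proofs are in the appendices. Table I lists the main symbols.

**TABLE I. Notations**

| Notation | Description |
|---|---|
| $K,\ L,\ B$ | lowest frequency, highest frequency, bandwidth |
| $V$ | real trigonometric polynomials with frequencies $K,\dots,L$ |
| $M$ | sampling budget |
| $\mathcal J,\ \hat{\mathcal J}$ | feasible region, and its convex hull with the origin |
| $\delta^*,\ \bar\delta$ | best worst-case error, best average error |
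| $D_\tau,\ \gamma_\tau$ | operator and measurement curve of channel $\tau$ |

## II. Related Works

### A. Recovery from Zero Crossings

Logan [3] assumes a band narrower than an octave. He also requires that the signal share no zeros with its Hilbert transform other than simple real ones. Some exception is unavoidable, since $\cos jt$ and $(1+\frac12\cos t)\cos jt$ have the same signs. Rotem and Zeevi [4] applied his theorem to images. Curtis, Oppenheim and Lim [5] treated two-dimensional signals through intersections of algebraic curves. Ignjatović, Wijenayake and Keller [6] reconstructed signals numerically from the zero crossings of a signal and its derivatives. We know of no earlier sharp band ratio for signs combined with comparisons.

Three ideas below come from earlier work. Lemma 2 uses the description of fields generated by trigonometric polynomials, for which see Cima, Gasull and Mañosas [11]. Lemma 3 starts from Logan's cross product of analytic signals. Lemma 5 adapts the classical general position theorem for curves [12, Ch. III]. We prove the forms that we need.

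### B. Adaptive Sign and Comparison Queries

Signed sampling was studied for vertices in [2] and extended to edges in [1], whose guarantee rests on adaptive submodularity [14]. Baraniuk *et al.* [9] obtain exponentially decaying error using adaptive thresholds, which are unavailable in the present model. Kane *et al.* [10] use comparisons between arbitrary pairs of points to infer all labels efficiently. Here comparisons are restricted to edges, and the target is the signal itself. The counting bound in Theorem 1(b) is standard, as in Jacques *et al.* [8]. We include it to certify optimality.

## III. Ring Signals and Sign Information

### A. System Model

Fix integers $1\le K<L$. Let $V$ be the real span of $\cos jt$ and $\sin jt$ for $K\le j\le L$, with $\|f\|^2=\frac1{2\pi}\int_0^{2\pi}f^2$. Its dimension is $B=2(L-K+1)$.

Let $\mathcal G$ be a graph with vertex set $\mathbb Z_N$, where $N>2L$, and an arbitrary edge set $\mathcal E$. Put $t_v=2\pi v/N$, and give graph signals the norm $N^{-1/2}\|\cdot\|_2$. The *Fourier passband* consists of the vectors $(f(t_v))_v$ with $f\in V$. It is isometric to $V$, and on every circulant graph it is spanned by Laplacian eigenvectors.

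To include the Laplacians of our cubic graphs, we allow a small perturbation.

**Definition 1 (Ring passband).** A ring passband is the image of a linear isometry $f\mapsto\boldsymbol x^f$ from $V$ into the graph signals such that
$$|x^f_v-f(t_v)|\le N^{-6}\|f\|\quad\text{for all } v \text{ and } f.$$

We identify $f$ with $\boldsymbol x^f$. As in [1], a sample reveals the sign of a vertex value $x_v$ or of an edge value $x_u-x_v$.

### B. Feasible Region and Recovery Error

The feasible region $\mathcal J$ consists of the unit signals that satisfy the observed constraints, with inequalities taken weakly. It is the intersection of a closed convex cone with the unit sphere. The intersection of that cone with the unit ball is $\hat{\mathcal J}$.

The error of an estimate is its angle to the true unit signal. Let $\delta^*(\mathcal G,M)$ be the infimum of the worst-case error over all deterministic online policies with at most $M$ samples and all estimators. Full sampling is denoted by $M=\infty$. Let $\bar\delta(\mathcal G)$ be the least expected error under full sampling when the signal is uniform on the sphere.

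Constants may depend on the band and on fixed chord angles, but never on $N$, $M$ or the signal.

### C. Channels and Crossings

We group samples into *channels* $\tau\in\{*\}\cup[0,\pi)$, with operators
$$D_*f=f,\qquad D_0f=f',\qquad D_\tau f(t)=f(t+\tau)-f(t)\quad(\tau>0).$$
These describe vertices, cycle edges and chords of angle $\tau$, respectively. Each operator maps $V$ into $V$. Define $\gamma_\tau(t)\in V$ by $\langle f,\gamma_\tau(t)\rangle=D_\tau f(t)$.

A *crossing* of $f$ is a pair $(\tau,t)$ such that $D_\tau f$ changes sign at $t$. By the Sturm–Hurwitz theorem (see [7]), every nonzero member of $V$ has at least $2K$ sign changes per period.

**Definition 2 (Rigidity).** A finite set $\mathcal T$ of channels is rigid if, for every nonzero $f\in V$, the only $g\in V$ satisfying $D_\tau g(t)=0$ at all crossings of $f$ with $\tau\in\mathcal T$ are the multiples of $f$.

**Definition 3 (Realization).** A sequence of graphs with ring passbands realizes $\mathcal T$ if the following holds for some constant $C$. For each $\tau\in\mathcal T$ and each $t$, some vertex value or oriented edge value has a positive multiple $\ell_{\tau,t}$ with
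$$|\ell_{\tau,t}(f)-D_\tau f(t)|\le C\|f\|/N\quad\text{for all } f\in V.$$

## IV. Online Sampling Algorithm and Graph Construction

### A. Crossing Bisection

Suppose that $\mathcal T$ is realized. The *bit* at $(\tau,t)$ is $1$ if $\ell_{\tau,t}(f)>0$, and $0$ otherwise. A *bracket* is an interval in one channel whose endpoints have different bits. The algorithm finds $B-1$ well-conditioned brackets and spends the remaining budget on them.

**Algorithm 1: Crossing Bisection**

*Input:* channels $\mathcal T$, grid size $m$, budget $M\ge m|\mathcal T|$.

1. In each channel, observe the bits at $m$ equally spaced points. List the brackets between consecutive points.
2. If there are fewer than $B-1$ brackets, go to Step 5.
3. Choose $B-1$ brackets $(\tau_k,[a_k,b_k])$ that maximize the $(B-1)$-th singular value of the matrix with rows $\gamma_{\tau_k}(a_k)$.
4. Bisect each chosen bracket $n=\lfloor(M-m|\mathcal T|)/(B-1)\rfloor$ times, always keeping the half whose endpoints have different bits.
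5. Return any point of the feasible region.

### B. A Cubic Graph

Put
$$p=9L^2+1,\qquad \tau_k=\frac{\pi k}{pL}\quad(1\le k\le p).\tag{1}$$
For $N$ divisible by $4p^2L$, let $s_k=1+Nk/(2pL)$. Start with the cycle $C_N$ with unit weights. Join each vertex $v\equiv2k\pmod{2p}$ to $v+s_k$ by a chord of weight $N^{-9}$, and call the resulting graph $\mathcal H_N$.

Since $s_k\equiv1\pmod{2p}$, these chords match residue class $2k$ with residue class $2k+1$. Thus $\mathcal H_N$ is connected and cubic. The small weights serve only to keep its Laplacian eigenvectors close to the Fourier vectors.

## V. Analysis

### A. Lower Bounds for Every Edge Set

**Theorem 1.** *Let $\mathcal G$ be any graph on $\mathbb Z_N$ with a ring passband.*

*(a) If $L\ge3K$ and $N\ge200$, then $\delta^*(\mathcal G,\infty)>12^\circ$.*

*(b) For every band and every $M$, there is a constant $c>0$ depending only on $B$ such that*
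$$\delta^*(\mathcal G,M)\ge c\left(2^{-M/(B-1)}+\frac1{N+|\mathcal E|}\right).$$

The proof is in Appendix A. Part (a) reflects a simple obstruction. An odd increasing distortion preserves every sign and every comparison, and a cubic distortion of a sinusoid adds only its third harmonic. The next subsection shows that no obstruction occurs at a smaller ratio.

### B. The Lower Bounds Are Attained

**Lemma 1.** *Suppose a graph sequence realizes a rigid set $\mathcal T$. There are constants $m$ and $C$ such that, for every unit signal $f$ and every $M\ge m|\mathcal T|$, the final feasible region of Algorithm 1 lies within angle $C(2^{-M/(B-1)}+1/N)$ of $f$.*

**Lemma 2.** *Let $L<3K$, and let $S\subset(0,\pi/L]$ be a finite set with more than $9L^2$ elements. Then $\{*\}\cup S$ is rigid.*

These lemmas are proved in Appendices B and C.

**Theorem 2.** *Let $L<3K$, and let $N$ be a sufficiently large multiple of $4p^2L$. The Laplacian eigenvectors of $\mathcal H_N$ with indices $2K,\dots,2L+1$, in increasing order of eigenvalue, span a ring passband. For this passband and all $M$,*
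$$\delta^*(\mathcal H_N,M)=\Theta\!\left(2^{-M/(B-1)}+\frac1N\right).\tag{2}$$
*The same rate holds for the Fourier passband on the unweighted circulant graph with jumps $1,s_1,\dots,s_p$.*

*Proof.* The cycle has eigenvalues $4\sin^2(\pi j/N)$. The Fourier passband occupies indices $2K,\dots,2L+1$, and for large $N$ it is separated from the rest of the spectrum by at least $16N^{-2}$. The matching changes the Laplacian by an operator of norm $2N^{-9}$.

By the Davis–Kahan theorem [13], the spectral projector changes by at most a constant times the ratio of perturbation to gap, which is $O(N^{-7})$. Restrict the new projector to the Fourier passband and take its polar factor. This is an isometry onto the new passband, within $O(N^{-7})$ of the identity. Since $(f(t_v))_v$ has Euclidean norm $\sqrt N\|f\|$, each entry changes by $O(N^{-13/2})\|f\|$. Hence Definition 1 holds for large $N$.

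Chords of type $k$ start at every $2p$-th vertex and have angle $\tau_k+2\pi/N$. Both graph sequences therefore realize $\{*,\tau_1,\dots,\tau_p\}$. Lemmas 1 and 2 give the upper bound, where budgets below $m|\mathcal T|$ are covered by enlarging the constant. Theorem 1(b) gives the lower bound. ∎

Lemma 1 controls the whole feasible region. On these graphs, once GSS meets the stopping criterion of [1], every feasible estimate therefore has error $O(1/N)$. Algorithm 1 reaches this accuracy with $(B-1)\log_2N+O(1)$ samples. By Theorem 1(b), no policy can save more than an additive constant.

### C. The Plain Cycle

The cycle realizes $\{*,0\}$, so its signs locate zeros and extrema.

**Lemma 3.** *If $L\le2K$, then $\{*,0\}$ is rigid.*

**Lemma 4.** *The span of $\cos3t,\cos5t,\cos7t$ contains linearly independent $f,\tilde f$ with $\operatorname{sgn}f=\operatorname{sgn}\tilde f$ and $\operatorname{sgn}f'=\operatorname{sgn}\tilde f'$ everywhere. All real zeros of these four functions are simple.*

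These lemmas are proved in Appendices D and E.

**Theorem 3.** *Consider the Fourier passband on $C_N$.*

*(a) If $L\le2K$, then $\delta^*(C_N,M)$ has the order given in (2).*

*(b) If $K\le3k$ and $7k\le L$ for some integer $k$, then $\liminf_{N\to\infty}\delta^*(C_N,\infty)>0$.*

*Proof.* Part (a) follows from Lemmas 1 and 3 and Theorem 1(b).

For (b), use the signals $f(k(t-\theta))$ and $\tilde f(k(t-\theta))$ from Lemma 4. Their vertex signs agree, and the angle between them is positive and independent of $\theta$. Their derivatives have $6k$ zeros, all shared and simple. By a union bound over $\theta$, we can place all these zeros at distance at least $c/N$ from the edge midpoints, for a small constant $c>0$.

Both derivatives then have magnitude at least $c'/N$ at every midpoint. An edge value multiplied by $N/2\pi$ differs from the derivative at its midpoint by $O(N^{-2})$. Hence all edge signs also agree for large $N$. ∎

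### D. Average Error on Circulant Graphs

Fix $d\ge1$ and angles $\tau_2,\dots,\tau_d\in(0,\pi)$, no longer given by (1). Let $\mathcal G_N$ be the circulant graph with jumps $s_1=1$ and $s_k=\lfloor N\tau_k/2\pi\rfloor$ for $2\le k\le d$, equipped with the Fourier passband. The case $d=1$ is the cycle. The associated channels are $\mathcal T=\{*,0,\tau_2,\dots,\tau_d\}$.

**Lemma 5.** *For almost every choice of the angles, each $D_\tau$ with $\tau\in\mathcal T$ is injective on $V$, and almost every $f\in V$ has the following property. Any $B-1$ or fewer distinct crossings of $f$ have linearly independent vectors $\gamma_\tau(t)$.*

**Theorem 4.** *For almost every choice of the angles, $\bar\delta(\mathcal G_N)\to0$ if $L<(d+2)K$, whereas $\liminf_{N\to\infty}\bar\delta(\mathcal G_N)>0$ if $L\ge(d+2)K$.*

The proofs are in Appendices F and G. The average-case threshold is thus two plus the number of edges per vertex. By Theorem 1, the worst-case threshold never exceeds three.

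## VI. Conclusion

For a fixed Fourier band on a large ring, suitable edges allow signed sampling to recover every signal exactly when $L<3K$. Degree three suffices, and the optimal error then has order $2^{-M/(B-1)}+1/N$.

On the plain cycle, we have not determined the worst-case behavior between ratios $2$ and $7/3$. The constants in our upper bounds come from compactness, so their growth with the bandwidth also remains open. Noisy signs and non-Fourier passbands are not treated.

## Appendix A: Proof of Theorem 1

*(a)* Put $\theta=\pi/(4N)$ and $e_j(t)=\cos(jt-\theta)$. Every vertex value of $e_j$ has magnitude at least $\sin\theta\ge1/(2N)$. An edge value equals
$$-2\sin\!\Big(\frac{\pi j(u+v)}N-\theta\Big)\sin\frac{\pi j(u-v)}N.$$
It vanishes if $N$ divides $j(u-v)$, and otherwise has magnitude at least $2N^{-2}$. No edge value vanishes for both $j=K$ and $j=K+1$.

For $c\in\{0.33,-0.11\}$, the odd polynomial $\varphi_c(y)=(1-3c)y+4cy^3$ has derivative at least $0.01$ on $[-1,1]$. Define
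$$f_c=\varphi_c(e_K)+N^{-3}e_{K+1}=e_K+c\cos(3Kt-3\theta)+N^{-3}e_{K+1}.$$
Then $f_c\in V$ and $\|f_c\|<1$.

At a sample where $e_K$ has a nonzero value, $f_c$ has the same sign and magnitude at least $0.02N^{-2}-2N^{-3}\ge0.01N^{-2}$. At any other sample, $f_c$ has the sign of $e_{K+1}$ and magnitude at least $2N^{-5}$. Passing to $\boldsymbol x^{f_c}$ changes each value by at most $2N^{-6}$, so it changes no sign.

The two signals therefore give identical observations. Their angle is that between $(1,0.33,N^{-3})$ and $(1,-0.11,N^{-3})$, which exceeds $24.5^\circ$. Any estimate is more than $12.25^\circ$ from one of them.

*(b)* Discard the null set of signals on which some nonzero sample functional vanishes. On the remaining signals, a policy has at most $2^M$ outputs. It also has at most $2(N+|\mathcal E|)^{B-1}$ outputs, because $n$ central hyperplanes form at most $2\sum_{j<B}\binom{n-1}j\le2n^{B-1}$ regions [15].

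If the worst-case error is $\delta$, the caps of radius $\delta$ around the outputs cover almost all of the sphere. Each cap has measure $O(\delta^{B-1})$. Each of the two counts gives one term of the bound. ∎

## Appendix B: Proof of Lemma 1

We first show that Step 3 is uniformly well conditioned. Fix a unit signal $f_0$. By rigidity, its crossing vectors span $f_0^\perp$, so some $B-1$ of them are independent. Surround these crossings by small intervals $I_k$, disjoint within each channel. Choose the intervals so that any selection of one point from each gives a matrix with $(B-1)$-th singular value at least some $\sigma(f_0)>0$.

The function $D_{\tau_k}f_0$ takes both strict signs inside $I_k$. Hence, for all $f$ near $f_0$ and all sufficiently large $m$ and $N$, Step 1 finds a bracket inside each $I_k$.

By compactness of the sphere, there are $\sigma>0$, $m_0$ and $N_0$ such that Step 3 achieves singular value at least $\sigma$ for every unit $f$, whenever $m\ge m_0$ and $N\ge N_0$. Fix $m\ge m_0$ so large that moving each point by at most $2\pi/m$ changes the matrix by at most $\sigma/2$ in operator norm.

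Let $[a_k,b_k]$ now denote the final brackets, and let $A$ have rows $\gamma_{\tau_k}(a_k)$. Its $(B-1)$-th singular value is at least $\sigma/2$, so its kernel is spanned by a unit vector $e$. Put $\eta=2^{-n}+1/N$.

For $g\in\mathcal J$, the numbers $\ell_{\tau_k,a_k}(g)$ and $\ell_{\tau_k,b_k}(g)$ have weakly opposite signs and differ by $O(\eta)$. Thus $\|Ag\|=O(\eta)$, and $g$ lies within angle $O(\eta)$ of $e$ or $-e$.

For small $\eta$, it follows that $\mathcal J$ does not meet $e^\perp$. Moreover, $-f\notin\mathcal J$, since some observed value is strictly positive. The shorter arc from $f$ to any $g\in\mathcal J$ therefore exists and lies in $\mathcal J$. So $f$ and $g$ are close to the same one of $\pm e$.

Finally, $2^{-n}=O(2^{-M/(B-1)})$. The cases where $\eta$ is not small or $N<N_0$ are covered by enlarging $C$. ∎

## Appendix C: Proof of Lemma 2

Suppose that $f,g\in V$ are linearly independent and that $D_\tau g(t)=0$ at every crossing of $f$. Note that
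$$e^{ij\tau}\ne1\qquad(1\le j\le L,\ \tau\in S).\tag{3}$$

*Step 1: a common generator.* Both $f$ and $g$ are real rational functions of $x=\tan(t/2)$. Lüroth's theorem states that every field strictly containing $\mathbb R$ and contained in $\mathbb R(x)$ is generated by one rational function. Thus $\mathbb R(f,g)=\mathbb R(h)$, and
$$f=\alpha(h),\qquad g=\beta(h)$$
for real rational functions $\alpha,\beta$. Conversely, $h$ is a rational function of $f$ and $g$.

We now view $f,g,h$ as maps of the Riemann sphere in the coordinate $z=e^{it}$. The poles of $f$ and of $g$ are exactly $z=0$ and $z=\infty$, which correspond to $x=\pm i$.

*Step 2: some channel sees only coincidences of $h$.* The polynomials
$$(zw)^L\big(f(z)-f(w)\big),\qquad (zw)^L\big(g(z)-g(w)\big)$$
have total degree at most $3L$. By Bézout's theorem, applied after removing their greatest common divisor, their common zero set consists of curves and at most $9L^2$ further points.

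Consider an irreducible curve in this set that contains a point with $zw\ne0$. Neither coordinate is constant on it, because $f$ is nonconstant. Since $h$ is a rational function of $f$ and $g$, we have $h(z)=h(w)$ at all but finitely many points of the curve. By continuity, this holds on the whole curve.

The ratio $w/z$ takes at most $9L^2$ values at the further points. Hence some $\tau\in S$ has $e^{i\tau}$ different from all these values. By (3), $D_\tau f\neq0$, so it has at least $2K$ sign changes. At each of them, $(e^{it},e^{i(t+\tau)})$ is a common zero and must lie on one of the curves. Consequently,
$$h(e^{i(t+\tau)})=h(e^{it})\quad\text{for at least $2K$ values of $t$ per period}.\tag{4}$$

*Step 3: the generator is a trigonometric polynomial.* The preimage under $h$ of the set of poles of $\alpha$ is $\{0,\infty\}$. The values $h(0)$ and $h(\infty)$ are complex conjugates, because $h$ is real in the coordinate $x$.

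Suppose these values are distinct. Then each has exactly one preimage, so a Möbius transformation turns $h$ into $z^k$ for some $k\ge1$. Now $f$ is a nonconstant Laurent polynomial in $z^k$, which gives $k\le L$. But (4) gives $e^{ik\tau}=1$, contrary to (3).

The two values are therefore equal and lie in $\mathbb R\cup\{\infty\}$. After a real Möbius transformation of $h$, both are $\infty$. Then $h$ has poles only at $0$ and $\infty$, so it is a real trigonometric polynomial of some degree $k\ge1$. The only pole of $\alpha$ and of $\beta$ is $\infty$, so they are polynomials. Comparing degrees gives
$$k\deg\alpha\le L,\qquad k\deg\beta\le L.$$

*Step 4: the band is too narrow.* By (3), $D_\tau h$ is a nonzero trigonometric polynomial of degree $k$. By (4), it has at least $2K$ zeros, so $k\ge K$. Since $L<3K$, both $\alpha$ and $\beta$ have degree at most two.

The vertex channel provides a common real zero of $f$ and $g$. Subtract a constant from $h$ so that it also vanishes there. Then $f,g\in\operatorname{span}\{h,h^2\}$. As $f$ and $g$ are independent, $h^2\in\operatorname{span}\{f,g\}\subset V$. This is impossible, because $h^2$ has positive mean and every member of $V$ has mean zero. ∎

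## Appendix D: Proof of Lemma 3

By enlarging $V$, we may assume $L=2K$. Let $f\neq0$ and $g$ be as in Definition 2. Write $f=\operatorname{Re}F$ and $g=\operatorname{Re}G$, where
$$F=\sum_{j=K}^{2K}a_je^{ijt},\qquad G=\sum_{j=K}^{2K}b_je^{ijt}.$$
The functions
$$Q=\operatorname{Im}(\overline FG),\qquad R=\operatorname{Im}(\overline{F'}G')$$
are real trigonometric polynomials of degree at most $K$. At a sign change of $f$, both $F$ and $G$ are purely imaginary, so $Q$ vanishes. Likewise, $R$ vanishes at each sign change of $f'$.

The coefficient of $e^{iKt}$ in $Q$ is
$$c=(\overline{a_K}b_{2K}-a_{2K}\overline{b_K})/(2i),$$
and the corresponding coefficient in $R$ is $2K^2c$.

Suppose $c\ne0$. Then $f$ has exactly $2K$ sign changes $z_1<\dots<z_{2K}$. Put $z_{2K+1}=z_1+2\pi$. Each interval $(z_k,z_{k+1})$ contains a sign change $w_k$ of $f'$.

The numbers $e^{iz_k}$ are all the roots of $e^{iKt}Q$, viewed as a polynomial in $e^{it}$. Similarly, the numbers $e^{iw_k}$ are all the roots of $e^{iKt}R$. Both products of roots equal $\bar c/c$, so $\sum_k(w_k-z_k)\in2\pi\mathbb Z$. However, interlacing places this sum strictly between $0$ and $2\pi$.

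Hence $c=0$. Now $Q$ and $R$ have degree less than $K$ and at least $2K$ zeros each, so both vanish identically. On an interval where $F\ne0$, the ratio $r=G/F$ is therefore real, and
$$0=R=r'\operatorname{Im}(\overline{F'}F).$$
The last factor has mean $-\sum_jj|a_j|^2\ne0$, so it has finitely many zeros. Thus $r$ is constant on the interval, and $g=rf$ everywhere by analyticity. ∎

## Appendix E: Proof of Lemma 4

Put $y=2\cos2t$. For $g=a\cos3t+b\cos5t+c\cos7t$, we have
$$g=\cos t\,(au_1+bu_2+cu_3),\qquad g'=-\sin t\,(3av_1+5bv_2+7cv_3),$$
where
$$\begin{aligned}
u_1&=y-1,& u_2&=y^2-y-1,& u_3&=yu_2-u_1,\\
v_1&=y+1,& v_2&=y^2+y-1,& v_3&=yv_2-v_1.
\end{aligned}$$
We look for a zero and an extremum that impose the same linear condition on $(a,b,c)$.

For $y_1\in[0,1/4]$, set
$$w=\frac{1+y_1}{1-y_1-y_1^2},\qquad y_0=\frac{7y_1+4w}5.$$
As $y_1$ increases from $0$ to $1/4$, $y_0$ increases from $4/5$ to $397/220$. Both $u_1(y_0)$ and $u_2(y_0)$ are negative at the first endpoint and positive at the second. Hence we can fix $y_1\in(0,1/4)$ with $5u_1(y_0)+3wu_2(y_0)=0$.

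With $\boldsymbol n=(-3w,\,5,\,7(y_1+w))$, the recurrences give
$$5(u_1,u_2,u_3)(y_0)=u_2(y_0)\,\boldsymbol n,\qquad (3v_1,5v_2,7v_3)(y_1)=v_2(y_1)\,\boldsymbol n.$$
Let $P$ be the plane of signals with $(a,b,c)\perp\boldsymbol n$. Every $g\in P$ vanishes at the six points where $\cos t=0$ or $y=y_0$. Its derivative vanishes at the six points where $\sin t=0$ or $y=y_1$.

Put $\lambda=w-y_1$. Then
$$1<\frac{1+y_1^2+y_1^3}{1-y_1-y_1^2}=\lambda<w<\frac{20}{11}<2.$$
The signal $f$ with coefficients $(2/3,\lambda/5,1/7)$ lies in $P$, and
$$f'=-\sin t\,\big[y(y+1)(y+\lambda)-(\lambda-1)\big].$$
On $[-2,0]$, the product $y(y+1)(y+\lambda)$ is positive only on $(-\lambda,-1)$. There it is at most $(\lambda-1)^2/2<\lambda-1$. On $[0,2]$, it has positive derivative. So $y_1$ is the only root of the bracketed cubic in $[-2,2]$, and it is simple.

Thus $f'$ has exactly six zeros, all simple. By Rolle's theorem, the six known zeros of $f$ are its only zeros and are also simple.

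Take $g\in P$ independent of $f$. Both $g/f$ and $g'/f'$ extend continuously to the circle, so they are bounded. Then $\tilde f=f+\varepsilon g$ has the required properties for small $\varepsilon>0$. ∎

## Appendix F: Proof of Lemma 5

The operator $D_\tau$ multiplies $e^{ijt}$ by a number $\mu_\tau(j)$, equal to $1$, $ij$ or $e^{ij\tau}-1$. For almost every choice of the angles, these multipliers are nonzero throughout the band, and the ratios $|\mu_\tau(K+1)/\mu_\tau(K)|$ are different for different channels. Fix such a choice. It has three consequences.

- Each curve $\gamma_\tau$ spans $V$, because $D_\tau$ is injective.
- Vectors $\gamma_\tau(t)$ for distinct pairs $(\tau,t)$ are never proportional. Indeed, testing a proportionality on frequencies $K$ and $K+1$ forces first the channels and then the points to agree.
- The vectors $\gamma_\tau(t)$ and $\gamma'_\tau(t)$ are nonzero, and they are orthogonal because $\|\gamma_\tau\|$ is constant.

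By the last property, the signals with a multiple zero in some channel lie in finitely many smooth one-parameter families of subspaces of codimension two. They form a closed null set. Cover its complement by countably many balls on which the crossings are analytic functions $t_k(f)$. Write $\gamma_k$ for the curve of the $k$-th crossing, and put
$$p_k=\gamma_k(t_k),\qquad q_k=\frac{\gamma_k'(t_k)}{\langle f,\gamma_k'(t_k)\rangle}.$$
Differentiating $\langle f,p_k\rangle=0$ in a direction $v\in V$ gives
$$\partial_vt_k=-\frac{\langle v,p_k\rangle}{\langle f,\gamma_k'(t_k)\rangle},\qquad \partial_vp_k=-\langle v,p_k\rangle q_k.\tag{5}$$

Suppose the lemma fails. Gram determinants are analytic, so some family $p_1,\dots,p_r$ with $r\le B-1$ is dependent throughout one ball. Take $r$ minimal. Then $r\ge3$, and on a smaller ball every $r-1$ of these vectors are independent. There they span a space $W(f)$ of dimension $r-1$, and they satisfy a relation $\sum_kc_kp_k=0$ with smooth nonvanishing coefficients.

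Differentiating this relation and using (5) yields
$$\sum_kc_k\langle v,p_k\rangle q_k\in W.$$
As $v$ varies, the vector $(c_k\langle v,p_k\rangle)_k$ fills a space of dimension $r-1$, and its entries sum to zero. It therefore takes every value with zero sum. Hence $q_k-q_l\in W$ for all $k,l$.

Also $q_k\notin W$, since $\langle f,q_k\rangle=1$ and $W\perp f$. So the space
$$X(f)=W+\mathbb R\gamma_k'(t_k)$$
has dimension $r$ and does not depend on $k$.

At a given $f$, take $v\perp p_k$. By (5), the derivative of $\gamma_k'(t_k)$ in direction $v$ is zero, and every $\partial_vp_l$ lies in $X$. Thus the derivative of the subspace $X$ in direction $v$ vanishes. Since $p_1^\perp+p_2^\perp=V$, it vanishes in every direction, and $X$ is constant on the ball.

By (5), $t_1$ is nonconstant, so $X$ contains an arc of $\gamma_1$. By analyticity, it contains the whole curve. This contradicts $\dim X<B$. ∎

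## Appendix G: Proof of Theorem 4

Fix angles as in Lemma 5.

*Case $L<(d+2)K$.* Every nonzero $f$ has at least $2K(d+1)\ge B$ crossings. By Lemma 5, their vectors span $f^\perp$ for almost every unit $f$.

Fix such an $f$, and let $g_N$ be feasible under full sampling of $\mathcal G_N$. Any limit point $g$ satisfies $D_\tau f\cdot D_\tau g\ge0$ everywhere, in every channel. Hence $D_\tau g$ vanishes at all crossings of $f$, so $g=\pm f$. The vertex channel excludes $-f$. Thus $g_N\to f$, and dominated convergence gives $\bar\delta(\mathcal G_N)\to0$.

*Case $L\ge(d+2)K$.* Consider the identity and the $d$ difference quotients
$$f\mapsto\frac{f(\cdot+2\pi s_k/N)-f}{2\pi s_k/N}.$$
As $N\to\infty$, each of these operators converges to one that maps $\cos Kt$ to a nonzero sinusoid of frequency $K$. Simple zeros are stable under small $C^1$ perturbations. So there are a spherical neighborhood $\Omega$ of $\sqrt2\cos Kt$ and a constant $c>0$ with the following property. For $f\in\Omega$ and large $N$, each of the $d+1$ images of $f$ has exactly $2K$ zeros, and its magnitude is at least $c$ times the distance to those zeros.

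Since $2K(d+1)\le B-2$, there is a unit $g\perp f$ whose images vanish at all the respective zeros. These images have uniformly bounded derivatives. Hence, for some $\varepsilon\in(0,1]$ independent of $f$ and $N$, the signals $f$ and $f+\varepsilon g$ have the same vertex and edge signs.

It remains to turn this ambiguity into average error. Fix any estimator, and a full-sampling region $\hat{\mathcal J}$ of positive volume. Let $A$ be the set of signals in $\Omega$ that have this sign pattern and lie within angle $\eta$ of its estimate. Put $\hat A=\{rf:0\le r\le1,\ f\in A\}$.

If $A$ is nonempty, choose $f\in A$ and the corresponding $g$. Then $q=(f+\varepsilon g)/2$ lies in $\hat{\mathcal J}$, and $|\langle u,g\rangle|\le2\eta$ for all $u\in\hat A$. By convexity, the sets
$$(1-\lambda)\hat A+\lambda q,\qquad \lambda=10j\eta/\varepsilon\le\tfrac12,\quad j=0,1,\dots,$$
lie in $\hat{\mathcal J}$. They are disjoint, because their coordinates along $g$ lie within $2\eta$ of $5j\eta$. There are at least $\varepsilon/(20\eta)$ of them, and each has volume at least $2^{-B}\operatorname{Vol}(\hat A)$.

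Summing over all regions gives
$$\mathbb P(f\in\Omega,\ \text{error}\le\eta)\le20\cdot2^B\eta/\varepsilon.$$
Choose $\eta$ so that the right side equals $\mathbb P(\Omega)/2$. Then $\bar\delta(\mathcal G_N)\ge\eta\,\mathbb P(\Omega)/2$ for all large $N$. ∎
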